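# THE COMPLEXITY OF BREGMAN VARIATIONAL INCLUSION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a zero of $A+B$ in a reflexive Banach space $E$, where $B$ is maximal monotone and $A$ is Bregman inverse strongly monotone with respect to a Legendre function $f$ satisfying the usual coercivity, smoothness and total convexity assumptions. Algorithms may know $A$ completely, and they access $B$ through its values and resolvents. Suppose that, for some $\delta\in(0,1)$, the space $E$ fails to have type $2-\delta$ or fails to have cotype $2+\delta$. We prove that then, for every such $f$, no deterministic or randomized algorithm has any worst-case rate of convergence, even on solvable problems with bounded data. For powers of the norm of $\ell_p^N$, where $1<p<\infty$ and $p\neq2$, a fixed small accuracy requires exponentially many queries in $N$. For regular Orlicz modulars $f(x)=\sum_i\varphi(x_i)$, a rate exists if and only if $\varphi$ is regularly varying of index $2$ at the origin. In particular, rates do exist in some spaces which are not isomorphic to a Hilbert space.

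*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B07, 90C60.

*Key words and phrases.* Banach space, Bregman distance, oracle complexity, type and cotype, variational inclusion problem.

## 1. Introduction

Let $E$ be a real reflexive Banach space and let $f:E\to\mathbb R$ be a Legendre function. Given $A:E\to E^*$ and a maximal monotone operator $B:E\to2^{E^*}$, we look for a point $x\in E$ such that
$$0\in Ax+Bx.\tag{1.1}$$
Let $\Gamma$ be the set of all such points. We assume that $A$ is *Bregman inverse strongly monotone* (BISM), that is,
$$\langle Ax-Ay,\,A^fx-A^fy\rangle\ge0\quad\forall x,y\in E,\qquad\text{where } A^f:=\nabla f^*\circ(\nabla f-A).$$
The set $\Gamma$ is the fixed point set of the forward-backward operator
$$S:=J_B^f\circ A^f,\qquad J_B^f:=(\nabla f+B)^{-1}\circ\nabla f.$$
If $E$ is a Hilbert space and $f=\frac12\|\cdot\|^2$, then $S$ is nonexpansive. Halpern's iteration then gives $\|x_n-Sx_n\|\le2\operatorname{dist}(x_0,\Gamma)/(n+1)$, independently of the dimension and of the operators [9].

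The BISM condition goes back to Butnariu and Kassay [5]; see also [8]. Ogbuisi and Izuchukwu [14] used it to carry forward-backward splitting over to reflexive spaces, and further schemes appear in [19]. In order to speed up the method, Oyewole and Reich [15] combined it with inertial extrapolation and a Halpern step. Their evidence for acceleration is numerical. Bùi and Combettes [4] analyzed the Bregman forward-backward method under a different hypothesis, which includes the monotonicity of both operators.

This leads to the following question. *In which spaces, and for which Legendre functions, can (1.1) be solved at a guaranteed speed, by an inertial method or by any other method?*

A rate would follow in every space from the inequality
$$D_f(p,Sx)+D_f(Sx,x)\le D_f(p,x)\qquad(p\in\Gamma,\ x\in E)\tag{1.2}$$
for the Bregman distance $D_f$. This inequality is quoted from [14] in [15, Proposition 2.10]. However, it is not valid in general, and a BISM operator need not be monotone (see Example 5.1). We show that the obstruction lies in the problem itself. For the Legendre functions used in [15], for solvable problems with bounded data, and for algorithms which access $B$ through values and resolvents, we prove the following.

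(i) If some algorithm has a worst-case rate for some $f$, however slow, then $E$ has type $2-\delta$ and cotype $2+\delta$ for every $\delta\in(0,1)$ (Theorem 3.6). This excludes the infinite-dimensional Lebesgue, Sobolev and Schatten spaces with exponent $p\ne2$, for every choice of $f$.

(ii) For powers of the norm of $\ell_p^N$, where $1<p<\infty$ and $p\ne2$, the number of queries needed for a fixed small accuracy is $e^{\Theta(N)}$ (Theorem 4.2).

(iii) For Orlicz modulars satisfying (4.1), a rate exists exactly when $\varphi(\lambda t)/\varphi(t)\to\lambda^2$ as $t\to0$, for each $\lambda>0$ (Theorem 4.3). Hence the conclusion of (i) cannot be strengthened to "$E$ is isomorphic to a Hilbert space".

The lower bounds rest on hiding a fixed point at the end of a long path. This idea is due to Hirsch, Papadimitriou and Vavasis [7]. Babichenko [1] treated randomized algorithms, and Rubinstein [17] used codes to obtain a Euclidean version; see also Lin and Sternfeld [10]. Our contribution is to place such a path inside (1.1) for an arbitrary $f$, with constants independent of the dimension. We do this by means of the Maurey–Pisier theorem and a Ramsey theorem for $\ell_p^N$.

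Section 2 fixes the model of computation and collects known results. Section 3 contains the main theorem and a sufficient condition for the existence of a rate. Applications are given in Section 4, examples in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries

We write $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We call $f:E\to\mathbb R$ *admissible* if it is a strongly coercive Legendre function and, on bounded sets, it is bounded, uniformly Fréchet differentiable and totally convex. These are the assumptions of [15, Theorem 3.3]. The last one means that
$$\inf\{D_f(y,x):\|x\|\le R,\ \|y-x\|\ge t\}>0\qquad\forall R,t>0.$$
For admissible $f$, the map $\nabla f$ is a bijection with inverse $\nabla f^*$. Both maps are bounded and uniformly continuous on bounded sets. For $\nabla f$ see [16]; for $\nabla f^*$ this follows from strong coercivity and total convexity.

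A map $Q:E\to E$ is *Bregman firmly nonexpansive* (BFNE) if
$$\langle\nabla f(Qx)-\nabla f(Qy),Qx-Qy\rangle\le\langle\nabla f(x)-\nabla f(y),Qx-Qy\rangle\quad\forall x,y\in E.\tag{2.1}$$
Thus $A$ is BISM exactly when $A^f$ is BFNE. The resolvent $J_B^f$ is single-valued, everywhere defined and BFNE [2]. So is the Bregman projection $\Pi_C$ onto a nonempty closed convex set $C$, which satisfies
$$\langle\nabla f(x)-\nabla f(\Pi_Cx),y-\Pi_Cx\rangle\le0\qquad\forall y\in C.\tag{2.2}$$
Consequently,
$$A_C:=\nabla f-\nabla f\circ\Pi_C\quad\text{is BISM, and}\quad A_C^f=\Pi_C.$$

**Remark 2.1.** If $Q$ is BFNE and takes its values in the closed unit ball, then (2.1) gives $D_f(Qx,Qy)\le2\|\nabla f(x)-\nabla f(y)\|$. Hence $Q\circ\nabla f^*$ is uniformly continuous, with a modulus that depends only on $f$.

**Definition 2.2.** Let $\mathcal P(f)$ be the class of problems (1.1) in which $A$ is BISM, $B$ is maximal monotone, $\Gamma\neq\emptyset$, and both $\operatorname{dom}B$ and $A^f(E)$ lie in the closed unit ball. A point $x$ is an *$\varepsilon$-solution* if
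$$\min\{\|x-Sx\|,\ \operatorname{dist}(x,\Gamma),\ \operatorname{dist}(0,Ax+Bx)\}<\varepsilon.$$

**Definition 2.3.** A *query* is a monotone operator $G:E\to2^{E^*}$. Its *answer* is the set $\{x:0\in Gx+Bx\}$, together with the values of $B$ on this set. A *deterministic algorithm with $n$ queries* chooses $n$ queries in succession and then returns a point of $E$. Each choice is an arbitrary function of $f$, $A$ and the earlier answers. A *randomized algorithm* is a random choice of a deterministic one.

We say that $f$ *admits a rate* if, for each $\varepsilon>0$, there are $n$ and an algorithm with $n$ queries which returns an $\varepsilon$-solution of each problem in $\mathcal P(f)$ with probability at least $1/2$.

The query $G=\lambda^{-1}(\nabla f-\nabla f(x))$ returns $J^f_{\lambda B}x$, and the normal cone of $\{x\}$ returns $Bx$. Resolvents with respect to other Legendre functions are queries too.

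Let $p_E$ be the supremum of the Rademacher types of $E$, and let $q_E$ be the infimum of its cotypes. We use the following consequence of the Maurey–Pisier theorem.

**Lemma 2.4** ([13]). *If $p_E<2$ or $q_E>2$, then there is $p\in(1,\infty)\setminus\{2\}$ such that, for every $N$, some linear map $V:\ell_p^N\to E$ satisfies $\frac12\|\xi\|\le\|V\xi\|\le\|\xi\|$ for all $\xi$.*

The next lemma is due to Odell, Rosenthal and Schlumprecht, and to Matoušek and Rödl. It is the one-dimensional case of the approximate Ramsey property of the spaces $\ell_p^N$.

**Lemma 2.5** ([6, 12]). *Let $1<p<\infty$, $N,k\in\mathbb N$ and $\nu>0$. There is $N'$ with the following property. Whenever the unit sphere of $\ell_p^{N'}$ is covered by $k$ sets, some linear isometry $\ell_p^N\to\ell_p^{N'}$ maps the unit sphere into the $\nu$-neighborhood of one of these sets.*

We equip $\mathbb R^d$ with the inner product $(z,w):=d^{-1}\sum_iz_iw_i$ and the corresponding norm $|\cdot|$. We put $K:=[-1,1]^d$, so that $|z|\le1$ on $K$. The normal cone of $K$ is denoted by $N_K$.

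## 3. Main result

Throughout this section $f$ is admissible. We first isolate the feature of $f$ which makes (1.1) hard.

**Definition 3.1.** A *model* consists of

- a convex function $g:[0,1]\to\mathbb R$ which is $C^1$ on $(0,1)$;
- points $\alpha_1,\alpha_2\in(0,1)$ at which $g'$ has derivatives $q_1\neq q_2$;
- a real function $\psi$ which is $C^1$ near $t_0:=\frac12(g(\alpha_1)+g(\alpha_2))$ and satisfies $\psi'(t_0)>0$.

Put $F(\xi):=\psi\big(N^{-1}\sum_{i=1}^Ng(\xi_i)\big)$ for $\xi\in[0,1]^N$. We say that $f$ *contains an $(N,\nu)$-copy* of the model if there is an injective linear map $U:\mathbb R^N\to E$ such that
$$\|U\xi\|\le1\quad\text{and}\quad|f(U\xi)-F(\xi)|\le\nu\qquad\forall\xi\in[0,1]^N.$$

**Lemma 3.2.** *For each model there are numbers $b>a>0$ with the following property. For every $\eta>0$ there are $s,\nu>0$, depending only on $\eta$ and the model, such that if $f$ contains a $(4d,\nu)$-copy of the model, then there are affine maps $X,Y:\mathbb R^d\to E$ which have injective linear parts $L_X,L_Y$, map $K$ into the closed unit ball, and satisfy*
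$$|\langle\nabla f(Xz)-\nabla f(Yw),L_Yh\rangle-s(z-w,h)|\le\eta s,\tag{3.1}$$
$$|\langle\nabla f(Xz)-\nabla f(Yw),L_Xh\rangle-s(az-bw,h)|\le\eta s\tag{3.2}$$
*for all $z,w\in K$ and $h\in K-K$.*

*Proof.* Since $q_1,q_2\ge0$ are distinct, there is a real number $\tau$ such that
$$a:=1+\tau^2q_1q_2<b:=1+\tau(q_2-q_1).$$
Put $c:=(1+\tau q_2,\,1-\tau q_1)$ and $\mathbf 1:=(1,1)$.

Split $\mathbb R^{4d}$ into four blocks of length $d$. For $c'\in\mathbb R^2$ and $z\in\mathbb R^d$, write $c'\otimes z:=(c_1'z,-c_1'z,c_2'z,-c_2'z)$. Let $\xi^0$ and $\zeta^0$ be constant on each block, with values $(\alpha_1,\alpha_1,\alpha_2,\alpha_2)$ and $(\alpha_2,\alpha_2,\alpha_1,\alpha_1)$, respectively. For small $\delta>0$, set
$$\xi(z):=\xi^0+\delta\,c\otimes z,\qquad\zeta(w):=\zeta^0+\delta\,\mathbf 1\otimes w.$$

At these points the argument of $\psi$ is $t_0+o(1)$ as $\delta\to0$. Moreover, $g'(\alpha_j+t)-g'(\alpha_j-t)=2q_jt+o(t)$. Therefore, for $c'\in\{c,\mathbf 1\}$,
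$$F'(\xi(z))[\delta c'\otimes h]=\tfrac12\psi'(t_0)\delta^2(q_1c_1c_1'+q_2c_2c_2')(z,h)+o(\delta^2),$$
$$F'(\zeta(w))[\delta c'\otimes h]=\tfrac12\psi'(t_0)\delta^2(q_2c_1'+q_1c_2')(w,h)+o(\delta^2),$$
uniformly in $d$, $z,w\in K$ and $h\in K-K$.

Let $s:=\frac12\psi'(t_0)\delta^2(q_1+q_2)$. For $c'=\mathbf 1$ the two main terms are $s(z,h)$ and $s(w,h)$. For $c'=c$ they are $sa(z,h)$ and $sb(w,h)$. Fix $\delta$ so small that each error is at most $\eta s/4$.

Now let $\xi$ be one of the points $\xi(z),\zeta(w)$, and let $k:=\delta c'\otimes h$. By convexity, $\langle\nabla f(U\xi),Uk\rangle$ lies between the backward and forward difference quotients of $f\circ U$ in the direction $k$. Hence, for small $t>0$,
$$|\langle\nabla f(U\xi),Uk\rangle-F'(\xi)k|\le\frac{2\nu}t+\sup_{|t'|\le t}|F'(\xi+t'k)k-F'(\xi)k|.$$
The supremum tends to zero with $t$, uniformly in $d,z,w,h$, because $g'$ and $\psi'$ are uniformly continuous on the relevant compact intervals. Choose first $t$ and then $\nu$ so that the right-hand side is at most $\eta s/4$. Then $Xz:=U\xi(z)$ and $Yw:=U\zeta(w)$ have the required properties. □

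For $C=Y(K)$, estimate (3.1) will show that $\Pi_CXz$ is close to $Yz$. By (3.2), $A_C$ then acts along $X(K)$ approximately as a *negative* multiple of the identity. It can therefore cancel the strong monotonicity of $B$ and expose an arbitrary small Lipschitz term. We now construct that term, in the spirit of [7, 17].

Put $\rho:=1/25$ and $M:=\lfloor e^{d/256}\rfloor$. By Hoeffding's inequality, two independent random sign vectors satisfy $|(v,v')|>1/8$ with probability at most $2e^{-d/128}$. Hence there is a set $\mathcal W\subset\{-1,1\}^d$ of $M$ vectors such that $|(v,v')|\le1/8$ for distinct $v,v'\in\mathcal W$.

If $z\in[v,v']$ and $w\in\operatorname{conv}(\mathcal W\setminus\{v,v'\})$, then $(z-w,v+v')\ge5/8$, while $|v+v'|\le3/2$. Thus
$$\operatorname{dist}\big([v,v'],\operatorname{conv}(\mathcal W\setminus\{v,v'\})\big)\ge\tfrac5{12}>10\rho.\tag{3.3}$$
A *path* is a sequence $\pi=(v_0,\dots,v_m)$ of distinct elements of $\mathcal W$, where $m\ge1$. Its *edges* are $I_k:=[v_k,v_{k+1}]$, and its truncations are $\pi_j:=(v_0,\dots,v_j)$.

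**Lemma 3.3.** *There is an absolute constant $\Lambda$ such that each path $\pi$ can be assigned a $\Lambda$-Lipschitz map $T_\pi:\mathbb R^d\to K$ with the following properties.*

(i) *If $|T_\pi z-z|<\rho$, then $\operatorname{dist}(z,I_{m-1})<\rho$.*

(ii) *Let $3\le j\le m$ and $\bar z\in\mathbb R^d$. If every edge $I_k$ within distance $5\rho$ of $\bar z$ has $k\le j-3$, then $T_\pi z=T_{\pi_j}z$ whenever $|z-\bar z|\le\rho$.*

*Proof.* Let $P:\mathbb R\to K$ be the piecewise affine curve with $P(k)=v_k$ for $0\le k\le m$, extended by $v_0$ to the left and by $v_m$ to the right. Put
$$\Delta(z):=\min_k\operatorname{dist}(z,I_k),\qquad\omega_k(z):=(4\rho-\operatorname{dist}(z,I_k))_+,\qquad\theta(z):=\frac{\sum_kk\,\omega_k(z)}{\sum_k\omega_k(z)},$$
where $\theta$ is defined on $\{\Delta<4\rho\}$. Let $\beta$ equal $3$ on $[0,\rho]$ and $-3$ on $[2\rho,\infty)$. Let $\kappa$ equal $1$ on $[0,2\rho]$ and $0$ on $[3\rho,\infty)$. Interpolate both functions affinely. Define
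$$T_\pi z:=\kappa(\Delta(z))\,P\big(\theta(z)+\beta(\Delta(z))\big)+\big(1-\kappa(\Delta(z))\big)v_0,$$
which is understood to be $v_0$ when $\Delta(z)\ge3\rho$.

By (3.3), at most two edges lie within $5\rho$ of any point, and they are consecutive. Hence, locally on $\{\Delta<7\rho/2\}$, the function $\theta$ is constant or has the form $k+\omega_{k+1}/(\omega_k+\omega_{k+1})$, with denominator at least $\rho/2$. So $T_\pi$ is locally Lipschitz with an absolute constant $\Lambda$, and therefore globally $\Lambda$-Lipschitz.

To prove (i), let $I_k$ be an edge nearest to $z$. Then $|\theta(z)-k|\le1$ whenever $\theta(z)$ is defined. There are three cases.

- If $\Delta(z)\ge3\rho$ or $\rho\le\Delta(z)\le2\rho$, then $T_\pi z$ lies on the curve $P$. Hence $|T_\pi z-z|\ge\Delta(z)\ge\rho$.
- Let $2\rho<\Delta(z)<3\rho$. If $k=0$, then $T_\pi z=v_0$ again lies on the curve. If $k\ge1$, then $T_\pi z\in\operatorname{conv}\{v_0,\dots,v_{k-1}\}$, and (3.3) gives $|T_\pi z-z|\ge7\rho$.
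- If $\Delta(z)<\rho$ and $k\le m-2$, then $T_\pi z\in\operatorname{conv}\{v_{k+2},\dots,v_m\}$, and (3.3) gives $|T_\pi z-z|\ge9\rho$.

The only remaining possibility is $\Delta(z)<\rho$ and $k=m-1$.

In (ii), every edge within $4\rho$ of $z$ has index at most $j-3$. If $\Delta(z)\ge3\rho$, both maps take the value $v_0$. Otherwise $\Delta(z)$ and $\theta(z)$ are the same for $\pi$ and $\pi_j$, and $P$ is evaluated at a parameter not exceeding $j$. □

**Proposition 3.4.** *For each model there are $\nu,\varepsilon>0$ with the following property. Suppose that $f$ contains a $(4d,\nu)$-copy of the model, and let $m:=3n+2<M$. Then, for every randomized algorithm with $n$ queries, there is a problem in $\mathcal P(f)$ on which it returns an $\varepsilon$-solution with probability at most*
$$\frac{2m(n+1)}{M-m}.\tag{3.4}$$
*The numbers $\nu$ and $\varepsilon$ depend only on the model and on a modulus of continuity of $\nabla f$ on the ball of radius $2$.*

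*Proof.* Take $a,b$ from Lemma 3.2, and put $\mu:=b-a$ and $\sigma:=\min\{1/\Lambda,\rho/2\}$. Choose $\eta>0$ such that
$$4\eta\le\rho^2,\qquad2\eta+2b\sqrt{2\eta}<\mu\sigma\rho^2.\tag{3.5}$$
Let $s,\nu,X,Y$ be given by Lemma 3.2. Choose $\varepsilon\in(0,1)$ such that $2\varepsilon\le\eta s$ and
$$\|\nabla f(x)-\nabla f(x')\|\le\eta s/2\quad\text{whenever }\|x\|\le1,\ \|x-x'\|\le\varepsilon.\tag{3.6}$$

*Step 1: the problems.* Let $C:=Y(K)$ and $A:=A_C$. For a path $\pi$, define $B_\pi$ to be empty outside $X(K)$, and for $z\in K$ put
$$B_\pi(Xz):=\{u\in E^*:L_X^*u\in s\mu\big(z+\sigma(z-T_\pi z)\big)+N_K(z)\}.\tag{3.7}$$
Since $\sigma\Lambda\le1$, the operator $H:=s\mu(I+\sigma(I-T_\pi))+N_K$ is maximal monotone on $\mathbb R^d$. Hence $B_\pi$ is monotone.

To see that it is maximal, let $(x,u)$ be monotonically related to its graph. The values of $B_\pi$ are invariant under addition of $\ker L_X^*$, so $x=Xz$ for some $z\in\mathbb R^d$. Since $L_X^*$ is onto, $(z,L_X^*u)$ is monotonically related to the graph of $H$. Thus $u\in B_\pi x$.

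By Remark 2.1, the operator $S=J_{B_\pi}^f\Pi_C$ is a continuous self-map of $X(K)$. Brouwer's theorem shows that $\Gamma\ne\emptyset$. Therefore $(A,B_\pi)\in\mathcal P(f)$. Note that $A$ does not depend on $\pi$.

*Step 2: queries are local.* Let $G$ be a query. Suppose that $Xz$ is a zero of $G+B_\pi$ and $Xz'$ is a zero of $G+B_{\pi'}$. The monotonicity of $G$ and $N_K$ gives
$$\big((1+\sigma)(z-z')-\sigma(T_\pi z-T_{\pi'}z'),\,z-z'\big)\le0.$$
Hence $|z-z'|\le2\sigma\le\rho$.

Fix one such $z'$, for some path, and call it the *center* of $G$. If there is none, take the center to be $0$. The center depends only on $G$. By (3.7), the answer to $G$ is determined by the restriction of $T_\pi$ to the closed $\rho$-ball about the center.

*Step 3: approximate solutions locate the last edge.* Define the *center* of a point $x\in E$ to be a fixed $\bar z\in K$ with $\|x-X\bar z\|\le\varepsilon$, or $0$ if there is none. We claim that
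$$x\text{ is an }\varepsilon\text{-solution for }(A,B_\pi)\ \Longrightarrow\ \operatorname{dist}(\bar z,I_{m-1})<2\rho.\tag{3.8}$$

Indeed, if $x$ is an $\varepsilon$-solution, then there are $z\in K$, $x'\in E$ and $u\in E^*$ such that $\|x-Xz\|$, $\|x'-Xz\|$ and $\|u\|$ are at most $\varepsilon$, and
$$u+\nabla f(\Pi_Cx')-\nabla f(Xz)\in B_\pi(Xz).\tag{3.9}$$
In the three cases of Definition 2.2 we take, respectively:

- $Xz=Sx$, $x'=x$ and $u=0$;
- $x'=Xz\in\Gamma$ and $u=0$;
- $x'=Xz=x$ and $u\in Ax+B_\pi x$.

Write $\Pi_Cx'=Yw$ with $w\in K$. By (2.2), $\langle\nabla f(x')-\nabla f(Yw),L_Y(z-w)\rangle\le0$. Since $\|L_Y(z-w)\|\le2$, estimates (3.1) and (3.6) yield $|z-w|^2\le2\eta$.

Let $h:=T_\pi z-z$. Since $T_\pi z\in K$, it follows from (3.7) and (3.9) that
$$\langle u+\nabla f(Yw)-\nabla f(Xz),L_Xh\rangle\le s\mu(z,h)-s\mu\sigma|h|^2.$$
By (3.2), the left-hand side is at least $s\mu(z,h)+sb(w-z,h)-2\eta s$. Hence
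$$\mu\sigma|h|^2\le2\eta+2b\sqrt{2\eta}.$$
So $|h|<\rho$ by (3.5), and Lemma 3.3(i) gives $\operatorname{dist}(z,I_{m-1})<\rho$.

Finally, $\|\nabla f(Xz)-\nabla f(X\bar z)\|\le\eta s$ by (3.6). Apply (3.1) to $z$ and to $\bar z$ in the direction $z-\bar z$, and subtract. This gives $|z-\bar z|^2\le4\eta\le\rho^2$, which proves (3.8).

*Step 4: the last edge is not found.* Fix a deterministic algorithm, and choose $\pi=(v_0,\dots,v_m)$ uniformly at random.

For $z\in\mathbb R^d$, consider the segments which join two distinct elements of $\mathcal W$ and lie within distance $5\rho$ of $z$. By (3.3), any two of them share an endpoint. Let $\mathcal W(z)$ be the pair of endpoints of one of them, or the empty set if there are none. This set does not depend on $\pi$. Every edge within $5\rho$ of $z$ has an endpoint in $\mathcal W(z)$.

Consider an auxiliary run in which the $t$-th query is answered using the truncated path $\pi_{3t}$. Let $z_1,\dots,z_n$ be the centers of its queries, and let $z_{n+1}$ be the center of its output. The point $z_t$ is determined by $v_0,\dots,v_{3(t-1)}$. Given these vertices, each later vertex is uniformly distributed over at least $M-m$ elements of $\mathcal W$. Hence, outside an event of probability at most (3.4),
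$$v_j\notin\mathcal W(z_t)\qquad\text{for all }1\le t\le n+1\text{ and }j>3(t-1).$$

In that case every edge $I_k$ within $5\rho$ of $z_t$ has $k\le3(t-1)$. By Lemma 3.3(ii), Step 2 and induction on $t$, the auxiliary run coincides with the true run on $(A,B_\pi)$. Since $m-1>3n$, the last edge is not within $5\rho$ of $z_{n+1}$. By (3.8), the output is not an $\varepsilon$-solution.

Thus the success probability, averaged over $\pi$, is at most (3.4). The same bound holds for a random choice of the algorithm, so some path has the asserted property. □

It remains to find a model inside an arbitrary admissible function.

**Lemma 3.5.** *If $p_E<2$ or $q_E>2$, then there is a model of which $f$ contains an $(N,\nu)$-copy for every $N$ and every $\nu>0$.*

*Proof.* Take $p$ from Lemma 2.4. Let $\mathcal K$ be the closure in $C^1[0,1]$ of the set of functions $t\mapsto f(ty)$, where $\|y\|\le1$. It consists of convex functions, and it is compact by the Arzelà–Ascoli theorem.

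Given $N$, cover $\mathcal K$ by finitely many sets of diameter at most $1/N$. Take $N'$ from Lemma 2.5 with $\nu=1/N$, and take $V:\ell_p^{N'}\to E$ from Lemma 2.4. Classify the unit vectors $\xi\in\ell_p^{N'}$ according to the set which contains the function $t\mapsto f(tV\xi)$. Since $f$ is Lipschitz on the unit ball, Lemma 2.5 gives a linear map $U_N:\ell_p^N\to E$ and a function $\Psi_N\in\mathcal K$ such that
$$\tfrac12\|\xi\|\le\|U_N\xi\|\le\|\xi\|,\qquad\sup_{\|\xi\|\le1}|f(U_N\xi)-\Psi_N(\|\xi\|)|=O(1/N).$$

A subsequence of $\{\Psi_N\}$ converges to some $\Psi\in\mathcal K$. By restricting to subspaces, we obtain, for every $N$ and $\nu>0$, a map $U:\ell_p^N\to E$ with the same norm bounds and with
$$|f(U\xi)-\Psi(\|\xi\|)|\le\nu\qquad(\|\xi\|\le1).$$

For $\|\xi\|=t\in(0,1]$, the quantity
$$f(U\xi)+f(-U\xi)-2f(0)=D_f(U\xi,0)+D_f(-U\xi,0)$$
has a positive lower bound which depends only on $t$ and $f$. Letting $\nu\to0$, we find that $\Psi(t)>f(0)=\Psi(0)$. Hence $\Psi'(t)>0$ by convexity.

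Now identify $\ell_p^N$ isometrically with $\mathbb R^N$ under the norm $(N^{-1}\sum_i|\xi_i|^p)^{1/p}$. Take $g(t)=t^p$, $\psi(t)=\Psi(t^{1/p})$, $\alpha_1=1/3$ and $\alpha_2=2/3$. Since $p\ne2$, we have $g''(\alpha_1)\ne g''(\alpha_2)$, so this is a model. □

**Theorem 3.6.** *Let $E$ be a real reflexive Banach space with $p_E<2$ or $q_E>2$, and let $f$ be any admissible function on $E$. Then there is $\varepsilon>0$ with the following property. For every $n$, every $\gamma>0$ and every randomized algorithm with $n$ queries, there is a problem in $\mathcal P(f)$ on which the algorithm returns an $\varepsilon$-solution with probability less than $\gamma$. In particular, $f$ does not admit a rate.*

*Proof.* Apply Proposition 3.4 to the model of Lemma 3.5. The number $\varepsilon$ does not depend on $d$, and (3.4) tends to zero as $d\to\infty$. □

We now turn to the positive direction. The following search evaluates $A$ and $J_B^f$ only finitely many times.

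**Algorithm 3.7.** Dual search of depth $k$.

**Initialization:** Put $\Phi:=\nabla f\circ S\circ\nabla f^*$ and $Z_0:=\{0\}\subset E^*$.

**Step 1:** For $j=0,\dots,k-1$, compute
$$Z_{j+1}:=\Phi(Z_j)\cup\{\tfrac12(u+v):u,v\in Z_j\}.$$

**Step 2:** Return $\nabla f^*(u)$, where $u$ minimizes $\|u-\Phi u\|$ over $Z_k$.

We analyze it under a uniform version of the Brezis–Lieb property [3].

**(BL)** For all $\varepsilon,R>0$ there is $N$ such that, for each $u\in E^*$ with $\|u\|\le R$, there are $x_1,\dots,x_N$ in the closed unit ball of $E$ satisfying
$$|f^*(u+v)-f^*(u)-f^*(v)|\le\varepsilon+N\max_i|\langle v,x_i\rangle|\qquad\text{whenever }\|v\|\le R.$$

**Theorem 3.8.** *Let $E$ be superreflexive, and let $f$ be admissible with $f(0)=0$ and $\nabla f(0)=0$. Assume* (BL). *Then for each $\varepsilon>0$ there is $k$ such that, on every problem in $\mathcal P(f)$, Algorithm 3.7 returns a point $x$ with $\|x-Sx\|<\varepsilon$. In particular, $f$ admits a rate.*

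*Proof.* The sets $Z_j$ and the range of $\Phi$ lie in the ball of radius $R_0:=\sup_{\|x\|\le1}\|\nabla f(x)\|$, on which $\nabla f^*$ is uniformly continuous. If the assertion fails, there is therefore $\varepsilon>0$ such that, for each $k$, some problem satisfies $\|u-\Phi u\|\ge\varepsilon$ on its set $Z_k$.

For each of these problems, put
$$Q_1:=A^f\circ\nabla f^*,\qquad Q_2:=J_B^f\circ\nabla f^*,\qquad\Phi_i:=\nabla f\circ Q_i,$$
so that $\Phi=\Phi_2\Phi_1$. By Remark 2.1, these maps have common moduli of continuity. Along a free ultrafilter $\mathcal U$ in $k$, they induce maps from $(E^*)_{\mathcal U}$ into $E_{\mathcal U}$ or $(E^*)_{\mathcal U}$. Both ultrapowers are reflexive. From now on we work in them and keep the same notation, also for $f^*$.

The closure $Z$ of $\bigcup_jZ_j$ is bounded, convex and $\Phi$-invariant, and it contains $0$. Moreover,
$$\|u-\Phi u\|\ge\varepsilon\qquad\forall u\in Z.\tag{3.10}$$
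Applying (BL) to representatives, we obtain
$$v_n\rightharpoonup0\ \Longrightarrow\ f^*(u+v_n)-f^*(u)-f^*(v_n)\to0.\tag{3.11}$$

We have $f^*\ge0=f^*(0)$. For a bounded set $\Omega$, define
$$\chi(\Omega):=\inf\{r>0:\Omega\subset H+\{f^*\le r\}\text{ for some compact set }H\}.$$
This quantity is unchanged by adding a point or by taking the closed convex hull. Also $\chi(\lambda\Omega)\le\lambda\chi(\Omega)$ for $0<\lambda<1$. Since $f^*(v)\ge t\|v\|-\sup_{\|x\|\le t}f(x)$ and the supremum is $o(t)$, the sets $\{f^*\le r\}$ have diameters tending to zero with $r$. Thus $\chi(\Omega)=0$ implies that $\Omega$ is relatively compact.

We claim that $\chi(\Phi_i\Omega)\le\chi(\Omega)$. Let $0<r<\chi(\Phi_i\Omega)$. Choose $u_n\in\Omega$ inductively so that $v_n:=\Phi_iu_n$ satisfies
$$f^*(v_n-w)>r\qquad\forall w\in\operatorname{conv}\{v_1,\dots,v_{n-1}\}.$$
Put $y_n:=Q_iu_n$ and $a_n:=u_n-v_n$. After passing to a subsequence, we may assume that $u_n\rightharpoonup u$, $v_n\rightharpoonup v$, $y_n\rightharpoonup y$, and that $\langle a_n,y_n\rangle$ converges. By Mazur's theorem and the Lipschitz continuity of $f^*$ on bounded sets, $\liminf f^*(v_n-v)\ge r$.

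By (2.1), $\langle a_n-a_l,y_n-y_l\rangle\ge0$. Letting $l\to\infty$ and then $n\to\infty$, we get
$$\lim_n\langle a_n-(u-v),y_n\rangle\ge0.$$
Since $y_n$ is a subgradient of $f^*$ at $v_n$,
$$f^*(v+u_n-u)\ge f^*(v_n)+\langle a_n-(u-v),y_n\rangle.$$
Applying (3.11) to both sides yields $\liminf f^*(u_n-u)\ge r$.

Suppose now that $\Omega\subset H+\{f^*\le r'\}$ with $H$ compact. Along a further subsequence, there is $w\in H$ such that
$$r'\ge\limsup f^*(u_n-w)=f^*(u-w)+\limsup f^*(u_n-u)\ge r.$$
This proves the claim.

We finish with Sadovskii's argument [18]. For $0<\lambda<1$, let $Z'$ be the smallest closed convex subset of $Z$ which contains $0$ and is invariant under $\lambda\Phi$. Then $Z'=\overline{\operatorname{conv}}(\{0\}\cup\lambda\Phi Z')$, so $\chi(Z')\le\lambda\chi(Z')$. Hence $Z'$ is compact. By Schauder's theorem, $u=\lambda\Phi u$ for some $u\in Z'$. Then $\|u-\Phi u\|\le(1-\lambda)R_0$, which contradicts (3.10) when $\lambda$ is close to $1$. □

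## 4. Applications

### 4.1. Application to inertial methods in function spaces

Each step of the inertial Halpern method [15, Algorithm 3.1] uses one query, whatever its step sizes and extrapolation parameters are. One more query computes the residual of an iterate. The infinite-dimensional spaces $L_p$, $W^{k,p}$ and $S_p$ contain isomorphic copies of $\ell_p$. Applying Theorem 3.6 to the algorithm which returns the iterate of least residual, we obtain the following result.

**Corollary 4.1.** *Let $E$ be one of these spaces, with $1<p<\infty$ and $p\ne2$, and let $f$ be admissible. There is $\varepsilon>0$ such that every deterministic iterative method which uses a bounded number of queries per step satisfies*
$$\sup_{(A,B)\in\mathcal P(f)}\ \min_{j\le n}\|x_j-Sx_j\|\ge\varepsilon\qquad\forall n\in\mathbb N.$$
*This includes the method of* [15], *with either direction of the momentum and with any choice of its parameters.*

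### 4.2. Application to finite-dimensional problems

**Theorem 4.2.** *Let $1<p,q<\infty$ with $p\ne2$, and let $f=\frac1q\|\cdot\|_p^q$ on $\ell_p^N$. There are $\varepsilon_0=\varepsilon_0(p,q)>0$ and an absolute constant $N_0$ such that the following statements hold for $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$.*

(i) *Every randomized algorithm which finds an $\varepsilon$-solution of each problem in $\mathcal P(f)$ with probability at least $1/2$ uses more than $e^{N/3000}$ queries.*

(ii) *Some deterministic algorithm does so with at most $C(p,q,\varepsilon)^N$ queries.*

*Proof.* The function $\frac1q\|\cdot\|_p^q$ is admissible on $\ell_p$, so all its moduli may be taken independent of $N$.

Let $d:=\lfloor N/4\rfloor$. The map $U\xi:=(4d)^{-1/p}\xi$, padded with zeros, gives an exact copy of the model with $g(t)=t^p$ and $\psi(t)=t^{q/p}/q$. For $n\le e^{N/3000}$, the bound (3.4) is $O(e^{N/1500-N/1024})$, which tends to zero. This proves (i).

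By Remark 2.1, the operators $S$ have a common modulus of continuity on the unit ball, and each has a fixed point there. It therefore suffices to evaluate $S$ on a net of the ball whose mesh depends only on $p,q,\varepsilon$. This proves (ii). □

For $p=q=2$, in contrast, $O(1/\varepsilon)$ queries suffice in every dimension [9].

### 4.3. Application to Orlicz sequence spaces

Let $\varphi\in C^1(\mathbb R)$ be even with $\varphi(0)=0$. Assume that $\varphi$ is $C^2$ on $(0,\infty)$ and that there are constants $c_0,C_0$ such that
$$\varphi'(t)>0,\qquad0<c_0\le\frac{t\varphi''(t)}{\varphi'(t)}\le C_0\qquad\forall t>0.\tag{4.1}$$
Let $E=\ell_\varphi$ with the Luxemburg norm, and let $f(x):=\sum_i\varphi(x_i)$.

The conjugate $\varphi^*$ also satisfies a condition of the form (4.1). The space $E$ is superreflexive, its dual is $\ell_{\varphi^*}$, and $f^*(u)=\sum_i\varphi^*(u_i)$; see [11] for background. From (4.1) we get
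$$\lambda^{1+c_0}\varphi(t)\le\varphi(\lambda t)\le\lambda^{1+C_0}\varphi(t)\quad(\lambda\ge1),\qquad\varphi''(t)\asymp\varphi(t)/t^2.\tag{4.2}$$

We check that $f$ is admissible. By (4.2), it is strongly coercive and bounded on bounded sets. Taylor's formula gives $D_\varphi(a,b)\ge c_1\eta^2\varphi(|a|+|b|)$ whenever $|a-b|\ge\eta(|a|+|b|)$. Hence
$$f(x-y)\le\eta f(|x|+|y|)+c_1^{-1}\eta^{-2}D_f(x,y)\qquad(0<\eta<1),$$
where absolute values are taken coordinatewise. Thus $f$ is totally convex on bounded sets. The same holds for $f^*$, which makes $\nabla f$ uniformly continuous on bounded sets.

**Theorem 4.3.** *Under assumption* (4.1), *the function $f$ admits a rate if and only if*
$$\lim_{t\to0^+}\frac{\varphi(\lambda t)}{\varphi(t)}=\lambda^2\qquad\forall\lambda>0.\tag{4.3}$$

*Proof.* Put $\varphi_t(\lambda):=\varphi(\lambda t)/\varphi(t)$.

Suppose that (4.3) fails. By (4.2), there are $t_j\to0$ such that $\varphi_{t_j}$ converges locally uniformly to a convex function $g$ which differs from $\lambda^2$. Moreover, $g(1)=1$, $g(0)=g'(0)=0$, and $g'$ is locally Lipschitz on $(0,\infty)$. If $g''$ had the same value at all points of $(0,\infty)$ where it exists, then $g$ would equal $\lambda^2$. So there are $\alpha_1,\alpha_2>0$ with $g''(\alpha_1)\ne g''(\alpha_2)$. After multiplying all $t_j$ by a constant, we may assume that $\alpha_1,\alpha_2<1$.

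Given $N$, let $U\xi$ be the finitely supported sequence in which each number $t_j\xi_i$ is repeated $\lfloor1/(N\varphi(t_j))\rfloor$ times. On $[0,1]^N$ we have $f(U\xi)\le1$, and so $\|U\xi\|\le1$. Also $f(U\xi)\to N^{-1}\sum_ig(\xi_i)$ uniformly as $j\to\infty$. Thus $f$ contains an $(N,\nu)$-copy of a fixed model, with $\psi(t)=t$, for all $N$ and $\nu$. By Proposition 3.4, it does not admit a rate.

Now assume (4.3). By convexity, $\varphi_t'(\lambda)\to2\lambda$, and so $\varphi'(\lambda t)/\varphi'(t)\to\lambda$. The inverse function $(\varphi^*)'$ has the same property. Integrating, we see that $\varphi^*(\lambda t)/\varphi^*(t)\to\lambda^2$. By convexity again, this convergence holds in $C^1$ on compact sets of $\lambda$. Put
$$\Xi(a,b):=\varphi^*(a+b)-\varphi^*(a)-\varphi^*(b)-(\varphi^*)'(a)b.$$
The corresponding expression for the function $\lambda^2$ vanishes identically. Hence $\Xi(a,b)=o(\varphi^*(a)+\varphi^*(b))$ as $(a,b)\to0$. Also, $\Xi$ is continuous and $\Xi(0,b)=0$. Consequently, for all $\eta,R'>0$ there is $\delta>0$ such that
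$$|\Xi(a,b)|\le\eta\big(\varphi^*(a)+\varphi^*(b)\big)\qquad(|a|\le\delta,\ |b|\le R').$$
For $|a|,|b|\le R'$ we also have $|\Xi(a,b)|\le C|b|$. Summing over the coordinates, we obtain, for $\|u\|,\|v\|\le R$,
$$|f^*(u+v)-f^*(u)-f^*(v)|\le\eta\big(f^*(u)+f^*(v)\big)+|\langle v,\nabla f^*(u)\rangle|+C\sum_{i:\,|u_i|>\delta}|v_i|.$$
The last sum has at most $f^*(u)/\varphi^*(\delta)$ terms. Since $f^*$ and $\nabla f^*$ are bounded on bounded sets, (BL) holds, and Theorem 3.8 applies. □

## 5. Examples

**Example 5.1.** The loss of monotonicity can already be seen in the plane. Let $f(x)=\frac14(x_1^4+x_2^4)$, and let $C$ be the diagonal. Then
$$Ax:=A_Cx=\tfrac12(x_1^3-x_2^3)(1,-1)$$
is BISM. Put $v:=(1,2)$ and $x(t):=(2,0)+tv$. We have
$$\langle Ax(t),v\rangle=-4-6t-3t^2+\tfrac72t^3.$$
This is smaller at $t=1$ than at $t=0$, so $A$ is not monotone.

Define a maximal monotone operator with domain $\{x(t):0\le t\le1\}$ by
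$$Bx(t):=\{u:\langle u,v\rangle\in4+\tfrac{11}2t+N_{[0,1]}(t)\}.$$
Problem (1.1) becomes $0\in\frac12t(7t+1)(t-1)+N_{[0,1]}(t)$. Thus $\Gamma=\{(2,0),(3,2)\}$, which is not convex.

The difference $D_f(p,Sx)-D_f(p,x)$ is affine in $p$. If it were nonpositive for both points $p\in\Gamma$, then, taking $x$ to be their midpoint, we would get $D_f(x,Sx)\le0$. This would force $x\in\Gamma$. Hence (1.2) fails, even without the term $D_f(Sx,x)$.

**Example 5.2.** Let $\varphi'(t)=t\log(e^2+1/t)$ for $t>0$. Then $\frac12\le t\varphi''/\varphi'\le1$ and (4.3) holds, so $f$ admits a rate. The unit vectors form an unconditional basis of $\ell_\varphi$ which is not equivalent to that of $\ell_2$. Therefore $\ell_\varphi$ is not isomorphic to a Hilbert space.

**Example 5.3.** Let $\varphi'(t)=t(3+\sin\log t)$ for $t>0$. Then $\frac12\le t\varphi''/\varphi'\le\frac32$, but (4.3) fails. Here $\ell_\varphi$ is $\ell_2$ with an equivalent norm, and $f$ is strongly convex with a Lipschitz gradient. Nevertheless, $f$ admits no rate.

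## 6. Conclusions

For admissible Legendre functions, the BISM hypothesis can support a worst-case rate for (1.1) only in spaces with $p_E=q_E=2$. Outside this class, no choice of inertia, anchoring, randomization or admissible function restores a rate in the query model of Section 2. For Orlicz modulars satisfying (4.1), we have determined exactly when a rate exists.

Our lower bounds concern guarantees which are uniform over $\mathcal P(f)$, and they do not exclude convergence on individual problems. The operator $A$ in the hard problems is not monotone, so results which assume monotonicity, such as those of [4], are unaffected. The rate in Theorem 3.8 comes from a compactness argument and is not explicit. We do not know whether a rate for an admissible function of the form $\frac12\|\cdot\|^2$ forces $E$ to be isomorphic to a Hilbert space.
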